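# Shifted and dilated sampling for learning, with application to quasi-random sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a deterministic sequence must be randomized before every measurable function can be learnt from it. The main theorem of Teytaud, Gelly and Mary asserts that one random shift gives almost sure convergence when the sequence has optimal dispersion and vanishing discrepancy. We show that this is false, and replace it by sharp statements. (i) For an explicit sequence satisfying both hypotheses, the shift fails with *every* learner. (ii) If the shift is accompanied by one random scalar dilation, arbitrarily close to 1, almost sure universal consistency holds if and only if the sequence is dense. Both hypotheses disappear, and the conclusion extends to all $L^p$ targets. (iii) For convergence in mean, we characterize all universally consistent blind samplers.

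## 1 Introduction to partially randomized sampling

A blind active-learning method has two parts:

- a sampler, which picks points $x_1,x_2,\dots$ in $D=[0,1]^d$ without looking at labels;
- a learner, which builds an estimate $f_n$ of the target $f$ from the first $n$ points and their exact labels.

The sampler is universally consistent if some learner achieves $\|f_n-f\|_2\to0$ almost surely for every measurable $f:D\to[0,1]$. Teytaud, Gelly and Mary [TGM] note that independent uniform sampling has this property, whereas sampling with finitely many random bits per point does not. Between these extremes lies the random shift $x_n=y_n+s \bmod 1$ of [CP76], where $(y_n)$ is deterministic and $s$ is uniform. Their Theorem 2.4 states that this sampler is universally consistent if $(y_n)$ has dispersion $O(n^{-1/d})$ and discrepancy tending to 0.

### 1.1 Limitations of the random shift

The proof in [TGM] rests on a strong law of large numbers for the shifted points (their Lemma 2.5). Its last step encloses a Borel set between two finite unions of rectangles of nearly equal measure. This is possible only for Jordan measurable sets.

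Strong laws of this kind often fail. Rudin [Rud64] gave a counterexample for shifted Riemann sums, and averages along rationally independent times can oscillate between 0 and 1 on indicator functions (see [JW94, Mon22]).

### 1.2 Limitations of the known positive results

The closest later results concern integration.

- Owen and Rudolf [OR21] prove a strong law in $L^p$, $p>1$, for scrambled $(t,d)$-sequences. They point out that their method does not cover shifts.
- Hofstadler and Rudolf [HR23] obtain convergence in mean for shifted points with vanishing discrepancy. They obtain almost sure convergence, for medians or subsequences, under a uniform variance bound.
- Krieg and Novak [KN17] combine a random dilation with a random shift for Frolov lattices, and Ullrich [Ull17] proves such a variance bound for that method.

We borrow the idea of dilating from [KN17, Ull17]. All these results assume equidistribution or an algebraic structure, and we assume neither.

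### 1.3 Why the choice of the learner matters

The failure of a strong law does not refute the theorem of [TGM]. A learner may know the sequence, recover $s$, discard points and combine labels nonlinearly, so all such strategies must be excluded.

Nobel [Nob99] excludes every regression method over the class of all ergodic processes, but there the adversary chooses the process. Here the sampler is fixed and known. Hanneke [Han21] characterizes the processes that allow universal learning, but measures the error along the future of the process rather than under Lebesgue measure.

### 1.4 Overview of results

We answer three questions.

- *Which blind samplers allow convergence in mean?* Exactly those that almost surely hit each set of positive measure. For the shift, this means that $(y_n)$ is dense (Theorem 2.2).
- *Does a shift allow almost sure convergence?* Not for rationally independent sequences, whatever the learner (Theorem 2.3). Some of these satisfy the hypotheses of [TGM] (Corollary 3.1).
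- *What must be added?* One random scalar suffices for every dense sequence, and density is necessary (Theorem 2.5, our main positive result). Under the dispersion hypothesis alone, the nearest neighbor rule used in [TGM] then works.

## 2 Mathematical results

We write $\mu$ for Lebesgue measure, $|\cdot|$ for the supremum norm of vectors, and $x^{(l)}$ for the $l$-th coordinate of $x$. Sums modulo 1 take values in $[0,1)^d$, identified with the torus $\mathbb T^d$. The *cubes of level $k$* are the $2^{kd}$ dyadic cubes of side $2^{-k}$, half-open except on the upper faces of $D$, so that they partition $D$.

For a deterministic sequence $(y_n)_{n\ge1}$ in $D$, the dispersion and the discrepancy are
$$\Delta_n=\sup_{y\in D}\min_{i\le n}|y-y_i|,\qquad \mathrm{Disc}_n=\sup_{r\in D}\Big|\tfrac1n\#\{i\le n: y_i\in[0,r]\}-\mu([0,r])\Big|.$$

**Definition 2.1** *A **blind sampler** is a random sequence $(x_n)_{n\ge1}$ in $D$.*

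*A **learner** is a sequence of Borel maps $A_n$, whose output on the target $f$ is $f_n=A_n(x_1,f(x_1),\dots,x_n,f(x_n);\cdot\,)$. It may also use randomness independent of the sampler.*

*A sampler is **universally consistent (UC)** if some learner satisfies $\|f_n-f\|_2\to0$ almost surely for every Borel $f:D\to[0,1]$. It is **UC in mean** if some learner satisfies $\mathbb E\|f_n-f\|_2^2\to0$ for every such $f$.*

*For $0\le\eta\le1$, the sampler $S_\eta$ draws, once and independently, $s$ uniform in $D$ and $a$ uniform in $[1,1+\eta]$. It outputs*
$$x_n=a\,y_n+s \bmod 1 .$$

Thus $S_0$ is the sampler of [TGM]. Under $S_\eta$ each $x_n$ is uniform, so Lebesgue measurable targets reduce to Borel ones. Unlike [TGM], we do not require learners to be computable. This strengthens the negative result, and the learners of Theorem 2.5 are explicit in any case.

**Theorem 2.2 (The exact condition for convergence in mean)** *A blind sampler is UC in mean if and only if*
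$$\mathbb P(\exists n:\ x_n\in B)=1\quad\text{for every Borel } B \text{ with }\mu(B)>0. \tag{1}$$
*Condition (1) is also necessary for UC. The sampler $S_0$ is UC in mean if and only if $(y_n)$ is dense.*

**Proof:**

- *Necessity.* On the event that $B$ is missed, the targets $0$ and $1_B$ produce the same outputs. If this event has positive probability, the outputs cannot converge in probability to both targets.

- *Sufficiency.* We use a lemma of Tsirelson [Tsi06, Lemma 3.7]: if a random sequence in $(0,1)$ satisfies (1), then on an extended probability space one can select a term of the sequence that is uniformly distributed.

  Let $Q$ be a cube of level $k$. By (1), infinitely many $x_n$ fall in $Q$ almost surely. Apply the lemma to these points, through a Borel isomorphism from $Q$ to $(0,1)$ that preserves normalized measure. This gives a random index $\tau_Q$ with $x_{\tau_Q}$ uniform in $Q$. Let $F_{k,n}$ take on $Q$ the value
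  $$\sum_{i\le n}\mathbb P(\tau_Q=i\mid x_1,\dots,x_n)\,f(x_i).$$
  If $\Pi_k$ denotes averaging on the cubes of level $k$, Jensen's inequality gives
  $$\mathbb E\|F_{k,n}-f\|_2^2\le 2\|f-\Pi_kf\|_2^2+\max_Q\mathbb P(\tau_Q>n).$$
  The last term does not depend on $f$. Let $k=k(n)$ tend to infinity so slowly that it tends to 0, and output $F_{k(n),n}$.

- *Shifts of dense sequences.* Let $y_{i(u)}$ be a point nearest to $u$ among $y_1,\dots,y_n$, and put $f_n(s+u)=f(x_{i(u)})$. The learner knows $s=x_1-y_1$. By Fubini's theorem and the continuity of translations in $L^2(\mathbb T^d)$,
  $$\mathbb E\|f_n-f\|_2^2\le\sup_{|v|\le\Delta_n}\|f(\cdot+v)-f\|_2^2\longrightarrow0 .$$

- *Non-dense sequences.* Some cube $B$ is at distance more than some $\delta>0$ from all the $y_n$ and from the boundary of $D$. It is missed whenever $a-1+|s|<\delta$. Hence (1) fails for every $S_\eta$. $\square$

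We now show that (1) is not sufficient for almost sure convergence. Call a set *elementary* if it is a finite union of products of intervals. Let $\mathcal M$ be the complete metric space of Borel subsets of $D$ modulo null sets, with distance $\mu(E\triangle E')$. Elementary sets are dense in $\mathcal M$.

**Theorem 2.3 (A shift alone fails for every learner)** *Suppose that $1,y_1^{(1)},y_2^{(1)},\dots$ are linearly independent over $\mathbb Q$. Then $S_0$ is not UC.*

*More precisely, take a learner such that $\|f_n-f\|_2\to0$ in probability whenever $f$ is the indicator of an elementary set. For every $E$ in a dense $G_\delta$ subset of $\mathcal M$, its outputs on the target $1_E$ satisfy, almost surely,*
$$\liminf_n\|f_n-1_C\|_2=0\quad\text{for all Borel }C\subset D. \tag{2}$$

A learner that violates the assumption already fails on an elementary set. For any other learner, (2) with $C=D\setminus E$ gives $\limsup_n\|f_n-1_E\|_2\ge1$. So the second assertion implies the first.

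The use of Kronecker's theorem and of Baire category below comes from the study of divergent averages [JR79, JW94, Mon22]. Turning the consistency of a method against it is also a known device [Nob99]. The new step is Lemma 2.4, which misleads the learner with a pattern that does not depend on the shift.

**Proof:** Fix an elementary set $C$, an integer $N$ and $\epsilon\in(0,1)$. Let $\mathcal O(C,N,\epsilon)$ consist of the $E\in\mathcal M$ such that, on the target $1_E$,
$$\mathbb P\big(\exists n\ge N:\ \|f_n-1_C\|_2<\epsilon\big)>1-\epsilon. \tag{3}$$
This set is open. Indeed, (3) remains true with $n$ restricted to some finite range $[N,N']$. Replacing $E$ by $E'$ alters the first $N'$ labels with probability at most $N'\mu(E\triangle E')$.

To prove that it is dense, fix an elementary set $E_0$ and an integer $K\ge2$. We find an element within $1/K$ of $E_0$.

- *Words.* Put $g_0=1_{E_0}$ and $g_1=1_C$. For a word $w\in\{0,1\}^n$, give the learner the points $s+y_i$ with labels $g_{w_i}(s+y_i)$, $i\le n$. Let $q_w(s)$ be the probability, for this fixed $s$, that its output is at $L^2$ distance less than $\epsilon$ from $1_C$. Call $w$ *convincing* if $n\ge N$ and $\int q_w\,d\mu>1-\epsilon$. By Lemma 2.4 below, every word is a proper prefix of a convincing word.

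- *Packing $K$ words into one.* There are $0=n_0<n_1<\dots<n_K$ and $b_1,\dots,b_{n_K}\in\{1,\dots,K\}$ such that each word
  $$w^j=(1_{\{b_i=j\}})_{i\le n_j},\qquad 1\le j\le K,$$
  is convincing. To construct them, extend at stage $j$ the word $(1_{\{b_i=j\}})_{i\le n_{j-1}}$ to a convincing word $w^j$. At each new position, put $b_i=j$ if $w^j_i=1$, and choose any $b_i\ne j$ otherwise.

- *Choosing a frequency.* By Kronecker's theorem, the positive multiples of $(y_i^{(1)})_{i\le n_K}$ are dense in $\mathbb T^{n_K}$. So along some sequence of integers $m\to\infty$ there are $\delta_m\to0$ such that $my_i^{(1)}$ is within $\delta_m$ of $(1-b_i)/K$ modulo 1, for all $i\le n_K$.

- *The target.* Put $J_j=[(j-1)/K,j/K)$ and
  $$U_m=\{x: mx^{(1)}\bmod 1\in J_1\},\qquad E_m=(C\cap U_m)\cup(E_0\setminus U_m).$$
  Then $\mu(E_m\triangle E_0)\le1/K$. Suppose that $ms^{(1)}\bmod1$ lies in $J_j$, at distance more than $\delta_m$ from its endpoints. Then, for $i\le n_K$, we have $s+y_i\in U_m$ if and only if $b_i=j$. The first $n_j$ labels of $1_{E_m}$ are therefore exactly those prescribed by $w^j$.

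- *The probability.* For $E=E_m$, the left side of (3) is consequently at least
  $$\sum_{j=1}^K\int q_{w^j}(s)\,1_{J_j}(ms^{(1)}\bmod 1)\,ds-2K\delta_m .$$
  For any integrable $q$, we have $\int q(s)1_{J_j}(ms^{(1)}\bmod1)\,ds\to\frac1K\int q$. This is clear for indicators of boxes, and follows in general by $L^1$ approximation. The lower bound thus tends to $\frac1K\sum_j\int q_{w^j}>1-\epsilon$. Hence $E_m\in\mathcal O(C,N,\epsilon)$ for large $m$ in our sequence.

Now intersect the sets $\mathcal O(C,N,\epsilon)$ over elementary $C$ with rational vertices, integers $N$ and rational $\epsilon$. By Baire's theorem the intersection is a dense $G_\delta$. For $E$ in it, each event in (3) has probability 1, since it contains the corresponding events for all smaller $\epsilon$. This gives (2) almost surely for a countable dense family of sets $C$, and hence for all $C$. $\square$

**Lemma 2.4 (Every word has a convincing extension)** *In the setting above, every word $h\in\{0,1\}^k$, $k\ge0$, is a proper prefix of a convincing word.*

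**Proof:** The $y_i$ are distinct in $\mathbb T^d$. Choose a cube $V\subset\mathbb T^d$ centered at 0, so small that $y_1+V,\dots,y_k+V$ are disjoint and $k\mu(V)<\epsilon^2/4$. Put
$$U=\mathbb T^d\setminus\bigcup_{i\le k,\ h_i=0}(y_i+V),\qquad w(t,n)=(1_U(t+y_i))_{i\le n}.$$
For $t\in V$ and $n>k$, the word $w(t,n)$ extends $h$.

For $u\in\mathbb T^d$, consider the target equal to $g_1$ on $U+u$ and to $g_0$ elsewhere. It is the indicator of an elementary set, and is within $\epsilon/2$ of $1_C$ in $L^2$. Under the shift $s$, its labels are those prescribed by $w(s-u,n)$. The assumption on the learner therefore gives
$$\int q_{w(s-u,n)}(s)\,ds\longrightarrow1\quad\text{for every }u .$$
Integrate over $u$, use dominated convergence, and substitute $t=s-u$:
$$\int\Big(\int q_{w(t,n)}(s)\,ds\Big)dt\longrightarrow1 .$$
The inner integral is at most 1. So for large $n$ it exceeds $1-\epsilon$ outside a set of $t$ of measure less than $\mu(V)$. In particular $w(t,n)$ is convincing for some $t\in V$. $\square$

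The construction needs a frequency $m$ at which the phases $my_i^{(1)}$ take prescribed values. A dilation, however slight, randomizes these phases at high frequencies. This turns out to be all that is needed.

We define the *thinned nearest neighbor rule* at time $n$ as follows.

1. Let $k$ be the largest level at which every cube contains one of $y_1,\dots,y_n$.
2. Let $I_k$ contain, for each cube of level $k$, the first index $i$ with $y_i$ in that cube.
3. At $x$, predict the label of the nearest $x_i$ with $i\in I_k$, clipped to $[-k,k]$.

The rule uses the $y_i$, but does not need $a$, $s$ or $\eta$. Ties are broken in any measurable way.

**Theorem 2.5 (A shift and one dilation suffice)** *Let $0<\eta\le1$.*

*(i) $S_\eta$ is UC if and only if $(y_n)$ is dense in $D$. In that case, for every $p\in[1,\infty)$ and every $f\in L^p(D)$, the thinned nearest neighbor rule satisfies $\|f_n-f\|_p\to0$ almost surely.*

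*(ii) If $\Delta_n=O(n^{-1/d})$, the ordinary 1-nearest neighbor rule satisfies $\|f_n-f\|_2\to0$ almost surely for every measurable $f:D\to[0,1]$. No assumption on the discrepancy is needed.*

**Proof:** We start with a covering property, valid for all $a$ and $s$:
$$\text{if }(y_i)_{i\in I}\text{ has dispersion at most }\Delta,\text{ then }(x_i)_{i\in I}\text{ has dispersion at most }8\Delta. \tag{4}$$
We may assume $8\Delta<1$. Any point of $[0,1)^d$ lies in a closed cube $B\subset[0,1)^d$ of side $8\Delta$. The translate $B-s$ contains, modulo 1, a cube $B'\subset D$ of side $4\Delta$. Then $B'/a$ is a cube in $D$ of side at least $2\Delta$, so it contains some $y_i$. For this index, $ay_i\in D$ and $x_i\in B$. This proves (4).

*Part (i).* Density is necessary by the proof of Theorem 2.2. Assume it, so that the level $k$ tends to infinity with $n$. Let $F_k$ be the output at level $k$, and let $NN_k(x)$ be the nearest neighbor of $x$ among $(x_i)_{i\in I_k}$. Let $g$ be continuous on $D$.

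- By (4), $|x-NN_k(x)|\le8\cdot2^{-k}$. Hence $g\circ NN_k\to g$ uniformly, and each cell $\{x:NN_k(x)=x_i\}$ has measure at most $16^d2^{-kd}$.
- For $k\ge\sup|g|$, the clipped label at $x_i$ differs from $g(x_i)$ by at most $\min(|f-g|(x_i),2k)$. Therefore
  $$\|F_k-g\circ NN_k\|_p^p\le16^d\,2^{-kd}\sum_{i\in I_k}\min\big(|f-g|^p(x_i),(2k)^p\big).$$
- Lemma 2.6 below now gives, almost surely,
  $$\limsup_k\|F_k-f\|_p\le(96^{d/p}+1)\,\|f-g\|_p .$$

Let $g$ run through a sequence converging to $f$ in $L^p$. This proves (i).

*Part (ii).* Suppose $\Delta_n\le cn^{-1/d}$, and now let $NN_n(x)$ be the nearest neighbor among $x_1,\dots,x_n$. Fix an integer $L\ge1$. Choose a continuous $g:D\to[0,1]$ such that $h=|f-g|$ has integral at most $L^{-2}$. Consider $2^{(k-1)d}<n\le2^{kd}$.

- By (4), $|x-NN_n(x)|\le16c\,2^{-k}$. The $y_i$ in one cube of level $k$ are mapped into a cube of the torus of side $2\cdot2^{-k}$. Their cells thus have *total* measure at most $c'2^{-kd}$, where $c'=(2+32c)^d$.
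- Call a cube of level $k$ *crowded* if it contains $y_i$ for more than $L$ indices $i\le2^{kd}$. There are at most $2^{kd}/L$ crowded cubes.
- Let $G_k$ be the set of $i\le2^{kd}$ whose cube is not crowded. Since $h\le1$,
  $$\int h\circ NN_n\,d\mu\le\frac{c'}L+c'2^{-kd}\sum_{i\in G_k}h(x_i).$$
  The right side depends on $n$ only through $k$.
- The set $G_k$ splits into $L$ deterministic sets, each with at most one index per cube. Applying Lemma 2.6 to each, with $t_k=1$, we see that the right side has upper limit at most $c'(1+6^d)/L$ almost surely.

Since $g\circ NN_n\to g$ uniformly, we get $\limsup_n\|f_n-f\|_1\le c'(1+6^d)/L+L^{-2}$ almost surely. Let $L\to\infty$ and use $\|f_n-f\|_2^2\le\|f_n-f\|_1$. $\square$

**Lemma 2.6 (A one-sided strong law)** *Let $0<\eta\le1$. For $k\ge1$, let $I_k$ be any deterministic set of indices such that no cube of level $k$ contains $y_i$ for two indices $i\in I_k$. Let $h\ge0$ be integrable, and let $t_k\ge0$ grow at most polynomially in $k$. Then, under $S_\eta$, almost surely*
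$$\limsup_k\ 2^{-kd}\sum_{i\in I_k}\min(h(x_i),t_k)\le6^d\int h\,d\mu .$$

**Proof:** Put $M=2^k$, $h_k=\min(h,t_k)$ and $e(t)=e^{2\pi\mathrm i t}$. Let $\bar h_k(x)$ be the mean of $h_k$ on the cube of the torus with center $x$ and side $1/M$.

- *The smoothed part.* An arc of length $1/M$ lifts to at most three intervals of $[0,2]$. After division by $a\ge1$, each meets at most two dyadic intervals of level $k$. So a cube of the torus of side $1/M$ contains $x_i$ for at most $6^d$ indices $i\in I_k$. Consequently
  $$M^{-d}\sum_{i\in I_k}\bar h_k(x_i)\le6^d\int h\,d\mu .$$
  It remains to show that $R_k=M^{-d}\sum_{i\in I_k}(h_k-\bar h_k)(x_i)$ tends to 0 almost surely.

- *Averaging over the shift.* Let $\phi(m)$ be the mean of $e(m\cdot v)$ over $|v|\le1/(2M)$. Parseval's identity in $s$ gives
  $$\mathbb ER_k^2=\sum_{m\in\mathbb Z^d\setminus\{0\}}|\hat h_k(m)|^2\,|1-\phi(m)|^2\,\gamma(m), \tag{5}$$
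  where $\gamma(m)=M^{-2d}\sum_{i,j\in I_k}\mathbb E\,e\big(a\,m\cdot(y_i-y_j)\big)$. Moreover,
  $$|1-\phi(m)|\le\pi d\,\min(1,|m|/M). \tag{6}$$

- *Counting close pairs.* Fix $m\neq0$, and call $(i,j)$ *close* if $|m\cdot(y_i-y_j)|\le|m|^{1/2}$. Choose $l$ with $|m^{(l)}|=|m|$, and arrange the cubes in $M^{d-1}$ columns parallel to axis $l$. If $(i,j)$ and $(i,j')$ are close, and $y_j,y_{j'}$ lie in the same column, then
  $$|y_j^{(l)}-y_{j'}^{(l)}|\le2|m|^{-1/2}+(d-1)/M .$$
  For given $i$, each column therefore contains at most $2M|m|^{-1/2}+d+1$ such indices $j$. As $\#I_k\le M^d$, there are at most $M^{2d}\big(2|m|^{-1/2}+(d+1)/M\big)$ close pairs.

- *Averaging over the dilation.* For the other pairs, use $|\mathbb E\,e(at)|\le1/(\pi\eta|t|)$. We obtain
  $$\gamma(m)\le\Big(2+\frac1{\pi\eta}\Big)|m|^{-1/2}+\frac{d+1}M. \tag{7}$$

For every $m\ne0$ we have $\min(1,|m|/M)^2|m|^{-1/2}\le M^{-1/2}$. Thus (5), (6) and (7) give
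$$\mathbb ER_k^2\le c_{d,\eta}M^{-1/2}\|h_k\|_2^2\le c_{d,\eta}\,t_k^2\,2^{-k/2}.$$
This is summable in $k$, so $\sum_kR_k^2<\infty$ almost surely. $\square$

## 3 Application to quasi-random sequences

We give (i) an explicit counterexample to [TGM, Theorem 2.4], (ii) a reason why stronger geometric hypotheses cannot be expected to rescue it, and (iii) the quasi-random properties that survive the dilation.

### 3.1 Low discrepancy does not save the shift

Let $(v_n)$ be the Halton sequence, whose points are rational and whose discrepancy is $O((\log n)^d/n)$ [Nie92]. Let $p_n$ be the $n$-th prime. Define $y_n$ by replacing the first coordinate of $v_n$ with
$$(1-2^{-n})\,v_n^{(1)}+2^{-n}\,(\sqrt{p_n}\bmod1).$$

**Corollary 3.1** *This computable sequence has $\Delta_n=O(n^{-1/d})$ and $\mathrm{Disc}_n=O((\log n)^d/n)$, but its random shift is not UC.*

**Proof:** The numbers $1,\sqrt2,\sqrt3,\sqrt5,\dots$ are linearly independent over $\mathbb Q$, so Theorem 2.3 applies.

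We have $|y_i-v_i|\le2^{-i}$, so at most $\log_2n$ points move by more than $1/n$. The discrepancy therefore increases by at most $(d+\log_2n)/n$.

For the dispersion, let $q_l$ be the largest power of the $l$-th Halton base not exceeding $N^{1/d}$. By the Chinese remainder theorem, any $N$ consecutive Halton points meet every box of the grid with sides $1/q_1,\dots,1/q_d$. Apply this to the indices in $(n/2,n]$, whose points move by at most $2^{-n/2}$. $\square$

### 3.2 Both behaviors occur near every dense sequence

**Proposition 3.2** *Let $(y_n)$ be dense and let $\epsilon_n>0$ be arbitrary. By moving each $y_n$ by less than $\epsilon_n$, one can obtain a sequence for which $S_0$ is not UC, and also one for which $S_0$ is UC.*

**Proof:** Let $B_n=\{y\in(0,1)^d:|y-y_n|<\epsilon_n\}$. For the first sequence, choose points in $B_n$ successively, with first coordinate outside the rational span of 1 and the previous first coordinates. Theorem 2.3 applies.

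For the second, each set $\{\alpha\in\mathbb T^d: j\alpha\in\bigcup_{n\ge N}B_n\}$, with $j,N\ge1$, is open and dense. By Baire's theorem, some $\alpha$ lies in all of them and has $1,\alpha^{(1)},\dots,\alpha^{(d)}$ rationally independent. Choose $n_1<n_2<\cdots$ with $j\alpha\in B_{n_j}$, and replace $y_{n_j}$ by $j\alpha$.

By Weyl's equidistribution theorem there are increasing integers $T_k$ such that, for every $s$, each cube of level $k$ contains at least $2^{-kd-1}T_k$ of the points $s+j\alpha$, $j\le T_k$. Let $H_kf$ be the mean of their labels in each cube. For continuous $g$, we have $H_kg\to g$ uniformly, and Birkhoff's ergodic theorem gives
$$\|H_kf-H_kg\|_1\le\frac2{T_k}\sum_{j\le T_k}|f-g|(s+j\alpha)\longrightarrow2\|f-g\|_1\quad\text{almost surely}.$$
Letting $g\to f$ in $L^1$ along a sequence shows that the latest available $H_kf$ converges to $f$ almost surely, in $L^1$ and hence in $L^2$. $\square$

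### 3.3 The dilation preserves low dispersion and low discrepancy

By (4), for every value of $(a,s)$, the ordinary nearest neighbor rule has uniform error $O(\Delta_n^\beta)$ on $\beta$-Hölder targets. The same holds for the thinned rule on dense sequences: some cube of level $k+1$ is empty, so $2^{-k}\le4\Delta_n$.

To preserve discrepancy as well, skip the indices with $ay_i\notin D$. The proof of (4) uses only retained points, and skipping only removes nonnegative terms from the sums bounded by Lemma 2.6. So the proof of Theorem 2.5 still applies, with nearest neighbors taken among retained points.

For every $r\in D$, the number of $i\le n$ with $ay_i\in[0,r]$ differs from $na^{-d}\mu([0,r])$ by at most $n\,\mathrm{Disc}_n$. Once $\mathrm{Disc}_n\le2^{-d-1}$, the retained points $ay_i$ therefore have discrepancy at most $2^{d+2}\mathrm{Disc}_n$. The shift costs a further factor of at most $4^d$, since a shifted box is a signed sum of at most $4^d$ boxes anchored at 0. Error bounds based on discrepancy thus keep their order.

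## 4 Conclusion

The theorem of [TGM] cannot keep both its sampler and its mode of convergence. It can keep either one, and in both cases its hypotheses reduce to density, which is necessary:

- with the shift alone, convergence holds in mean;
- with one additional random scalar, convergence holds almost surely, for all $L^p$ targets, and the orders of dispersion and discrepancy can be preserved.

We have not characterized the sequences for which the shift alone gives almost sure convergence. In particular, we do not settle this for the unperturbed Halton or Niederreiter sequences.

## References

- [CP76] R. Cranley and T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM J. Numer. Anal.*, 13:904–914, 1976.
- [Han21] S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *J. Mach. Learn. Res.*, 22, 2021.
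- [HR23] J. Hofstadler and D. Rudolf. Consistency of randomized integration methods. *J. Complexity*, 76, 2023. arXiv:2203.17010.
- [JR79] A. del Junco and J. Rosenblatt. Counterexamples in ergodic theory and number theory. *Math. Ann.*, 245:185–197, 1979.
- [JW94] R. L. Jones and M. Wierdl. Convergence and divergence of ergodic averages. *Ergodic Theory Dynam. Systems*, 14:515–535, 1994.
- [KN17] D. Krieg and E. Novak. A universal algorithm for multivariate integration. *Found. Comput. Math.*, 17:895–916, 2017.
- [Mon22] S. Mondal. Grid method for divergence of averages. arXiv:2207.09032, 2022.
- [Nie92] H. Niederreiter. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.
- [Nob99] A. B. Nobel. Limits to classification and regression estimation from ergodic processes. *Ann. Statist.*, 27:262–273, 1999.
- [OR21] A. B. Owen and D. Rudolf. A strong law of large numbers for scrambled net integration. *SIAM Review*, 63:360–372, 2021.
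- [Rud64] W. Rudin. An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.*, 15:321–324, 1964.
- [TGM] O. Teytaud, S. Gelly and J. Mary. Derandomized sampling for learning, with application to stochastic dynamic programming. Manuscript, LRI, Université Paris-Sud.
- [Tsi06] B. Tsirelson. Brownian local minima, random dense countable sets and random equivalence classes. *Electron. J. Probab.*, 11, 2006. arXiv:math/0601673.
- [Ull17] M. Ullrich. A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.*, 55:1188–1200, 2017.
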